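# Necessary and Sufficient Conditions for Optimal Decision Trees with Small Dynamic Programming Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming finds optimal decision trees by solving subtrees independently, and it scales only if few solutions are stored per subtree. Van der Linden, de Weerdt and Demirović proposed necessary and sufficient conditions under which storing the Pareto front is correct. We correct these conditions and extend them to every pruning rule and every table size $w$. For continuous, plateau-free objectives of additive counts, we show that $w$ solutions per subtree suffice if and only if the objective is the maximum of $w$ monotonically transformed linear objectives. For binary classification we obtain a trichotomy: under mild assumptions on the metric, the best possible table size for $n$ instances is constant, $\Theta(n^{2/3})$, or $\Theta(n)$. The lower bounds hold on explicit datasets at every fixed depth of at least two. F1-score and the Matthews correlation coefficient lie in the middle class, so the Pareto front is polynomially larger than necessary for them. For G-mean it is optimal up to a constant factor.

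## 1 Introduction

Small decision trees are used where people must be able to inspect a model, and such applications often call for objectives other than accuracy. Dynamic programming (DP) is among the most scalable ways to optimize such trees exactly. It computes a table of solutions for each subtree without looking at the rest of the tree.

Van der Linden, de Weerdt and Demirović [1] call a task *separable* when this is possible. Their main theorem states that a Markovian task is separable exactly when its combining operator preserves order and its constraint is anti-monotonic. Their framework STreeD then stores the Pareto front of every subproblem.

However, that theorem concerns one pruning rule and does not limit the size of the tables. Any task becomes separable if all values are declared incomparable and the constraint is checked only at the root. The theorem therefore cannot tell whether a large Pareto front is forced by the objective or only by its formulation.

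This paper asks which tasks can be solved with $w$ solutions per subproblem, and how fast $w$ must grow with the data when no constant suffices.

Our contributions are:

1. an exact condition for each $w$, for arbitrary operators and constraints, and a corrected form of the theorem of [1];
2. for nonlinear objectives of additive counts, a formula for the least $w$, and a gap between constant and order $n^{2/3}$;
3. matching upper and lower bounds for binary classification metrics on actual datasets.

The first contribution is elementary; the other two are the main results. After the related work and preliminaries, we state the conditions, give the DP formulations, and apply them to common metrics. All proofs are in Appendix A.

## 2 Related Work

**Decision tree learning.** DL8 [2] optimizes additive objectives under anti-monotonic constraints. Demirović and Stuckey [3] optimize monotone nonlinear metrics through the Pareto front of false positives and false negatives, and STreeD [1] generalizes both. Its conditions remain in use for certifying new applications [4]. He and Little [5] derive DP recursions for general splitting rules from a sufficient monotonicity condition.

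**Conditions for dynamic programming.** Monotonicity is the classical condition for the principle of optimality [6, 7], also for partially ordered values [8]. Keeping a subset of partial solutions that serves every completion is the idea of representative sets [9, 10]. Thinning [11] and possibly optimal sets [12] are closely related. We take this idea from that literature.

**Convex hulls.** A quasiconvex function attains its maximum over a polytope at a vertex. This underlies convex combinatorial optimization [13] and, for linear costs, the ROC convex hull [14]. Propagating convex hulls through a DP and bounding their size by counting lattice vertices [15, 16] is known from parametric sequence alignment [17, 18]. Our upper bounds for quasiconvex objectives apply this technique.

**Summary.** Earlier work provides correct pruning rules. To our knowledge, it neither characterizes the objectives that admit tables of a given size nor bounds the tables of all rules for decision trees from below.

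## 3 Preliminaries

**Notation and problem definition.** Let $\mathcal F$ be a finite set of binary features and $\mathcal K$ a finite set of labels. As in [1], a *task* consists of:

- an initial state $s_0$ and a transition function $t$;
- a cost function $g$ and a combining operator $\oplus$ on a set $\mathcal V$ of values;
- a constraint $c(v,s)$;
- a comparison $\succeq$, which we allow to be any preorder.

The functions $g$ and $t$ depend only on the state and the action, so they are Markovian. Typically a state consists of the instances that reach a node and the branching decisions above it.

A leaf in state $s$ has a value in $\operatorname{leaf}(s)=\{g(s,\hat k):\hat k\in\mathcal K\}$. Branching on $f$ gives the states $s_1=t(s,f)$ and $s_2=t(s,\bar f)$, and combines subtree values into
$$m_{s,f}(x,y)=x\oplus y\oplus g(s,f).$$
We apply $m_{s,f}$ to sets by taking all pairs. Each state has a set $\mathcal V_s\supseteq\operatorname{leaf}(s)$ of *admissible* values, with $m_{s,f}(\mathcal V_{s_1},\mathcal V_{s_2})\subseteq\mathcal V_s$. One may always take $\mathcal V_s=\mathcal V$.

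A set $X'$ of root values *covers* a set $X$ if for every feasible $v\in X$ some feasible $v'\in X'$ has $v'\succeq v$. The goal is a set of trees of depth at most $d_0$ whose values cover the values of all such trees.

**Dynamic programming.** Suppose $\succeq$ is a partial order with strict part $\succ$, and let $\operatorname{opt}(X,s)$ be the Pareto front of the feasible elements of $X$. In [1, Prop. 4.3 and Def. A.1], separability is identified with the *principle of optimality*: for all $s$, $f$ and solution sets $X_1,X_2$,
$$\operatorname{opt}\big(m_{s,f}(X_1,X_2),s\big)=\operatorname{opt}\big(m_{s,f}(\operatorname{opt}(X_1,s_1),\operatorname{opt}(X_2,s_2)),s\big).\tag{1}$$
Throughout, solution sets are finite sets of admissible values.

## 4 Framework for $w$-separable objectives

We first define separability with a bound on the table size and characterize it for all tasks. We then determine what the condition means for objectives of additive counts and for binary classification. Algorithms and examples follow.

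### 4.1 Problem definition and notation

A *path* is a sequence of at most $d_0$ branching decisions. It leads to a *subproblem* $(s,d)$, where $d$ is the remaining depth. A *pruning rule* $\rho$ selects a subset $\rho_{s,d}(X)$ of every solution set $X$. It defines the tables
$$T(s,d)=\rho_{s,d}\Big(\operatorname{leaf}(s)\cup\bigcup_{f\in\mathcal F}m_{s,f}\big(T(t(s,f),d-1),\,T(t(s,\bar f),d-1)\big)\Big),\tag{2}$$
where the union over $f$ is omitted for $d=0$.

Like Eq. (1), our notion of correctness ranges over all solution sets. A rule is *sound* if the root table covers the values of all trees, whichever solution sets (possibly empty) are supplied as leaf values at the ends of the paths. Section 4.4 requires correctness only on actual datasets.

**Definition 1 ($w$-separable).** A task is *$w$-separable* if it has a sound pruning rule that never keeps more than $w$ values.

### 4.2 Separability

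We begin with the rule $\rho=\operatorname{opt}$. The conditions of [1, Theorem 4.6] require that a strict improvement in a subtree gives a strict improvement after combining, and that an infeasible subsolution is never part of an optimal solution. As stated, they are neither sufficient nor necessary for Eq. (1).

*Not sufficient.* Let values be pairs (errors, expense), combined by addition and compared by errors alone. Let branching be free, and let a value be feasible if its expense is at most $1$. Both conditions hold. For the leaf values $X_1=\{(0,1),(5,0)\}$ and $X_2=\{(0,1)\}$, the left side of Eq. (1) is $\{(5,1)\}$ and the right side is empty.

*Not necessary.* Minimize over $\mathbb N$ with $\oplus=\max$ and no constraint. Eq. (1) holds, although $0\succ1$ and $0\oplus2=1\oplus2$.

The exact condition is a weak monotonicity that ties feasibility to dominance.

**Proposition 2.** *Let $\succeq$ be a partial order. Eq. (1) holds if and only if, whenever $m_{s,f}(x,y)$ is feasible:*

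1. *$x$ and $y$ are feasible; and*
2. *replacing $x$ or $y$ by a feasible value that dominates it gives a feasible result $\succeq m_{s,f}(x,y)$.*

Additive formulations that make each threshold-constrained quantity a Pareto coordinate, as the applications in [1] do, satisfy this condition.

For general rules, values must be compared by their effect at the root. Choose a path to $(s,d)$ and an admissible value for each sibling subtree along it. The resulting map $\kappa:\mathcal V_s\to\mathcal V_{s_0}$ is a *context* of $(s,d)$. A subset $X'\subseteq X$ *represents* $X$ if $\kappa(X')$ covers $\kappa(X)$ for every context $\kappa$.

**Definition 3 ($w$-order preservation).** A task is *$w$-order preserving* if, at every subproblem, every set of $w+1$ admissible values is represented by $w$ of them.

For $w=1$ this says that, of any two values, one is at least as good in all contexts.

**Theorem 4.** *A pruning rule is sound if and only if $\rho_{s,d}(X)$ always represents $X$. A task is $w$-separable if and only if it is $w$-order preserving.*

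No assumption on $\oplus$ or $c$ is needed here.

### 4.3 Objectives of additive counts

Many objectives are functions of $k$ counts, such as the entries of a confusion matrix. Fix a vector $p$ of $k$ positive integers, and let count $i$ range from $0$ to $p_in$. After division by $n$, values lie in the box $B=\prod_i[0,p_i]$ and on the grid $\Lambda_n=\frac1n\mathbb Z^k$. Let $\varphi:B\to\mathbb R$ be the objective to maximize.

In a *count task of scale $n$*, every state has a capacity $\beta(s)\in\Lambda_n\cap B$, with $\beta(s_0)=p$ and $\beta(s)=\beta(s_1)+\beta(s_2)$. The admissible values are the $v\in\Lambda_n$ with $0\le v\le\beta(s)$. Values are added, there are no branching costs or constraints, and $v\succeq v'$ means $\varphi(v)\ge\varphi(v')$.

Let $W_\varphi(n)$ be the least $w$ for which all these tasks are $w$-separable. In asymptotic statements $\varphi$ is fixed.

Put $U=\{z\in\operatorname{int}B:\varphi(z)>\min\varphi\}$. We call $\varphi$ *regular* if it is continuous, $U$ is nonempty, and $\varphi$ is constant on no nonempty open subset of $U$. Neither smoothness nor monotonicity is required.

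**Definition 5 (Rank).** The *rank* $r(\varphi)$ is the least $r$ such that
$$\varphi(x)=\max_{1\le i\le r}h_i(\langle u_i,x\rangle)\qquad(x\in B)$$
for some vectors $u_i$ and nondecreasing functions $h_i$. It is $\infty$ if there is no such $r$.

**Theorem 6.** *Let $\varphi$ be regular. All count tasks for $\varphi$ are $w$-separable if and only if $r(\varphi)\le w$. Moreover, $W_\varphi(n)\to r(\varphi)$ as $n\to\infty$.*

Thus, whenever tables of size $w$ suffice, one can instead solve $w$ additive problems and return the best of the $w$ trees.

For infinite rank, the growth depends on whether $\varphi$ is *quasiconvex*, that is, whether all sets $\{\varphi\le\lambda\}$ are convex. Finite rank implies quasiconvexity. We call $\varphi$ *tame* if it is definable in an o-minimal expansion of the real field [19]. This includes all functions built from arithmetic, roots, exp, log and finitely many case distinctions [20].

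**Theorem 7.** *Let $k\ge2$, and let $\varphi$ be regular, tame and of infinite rank.*

1. *If $\varphi$ is quasiconvex, then $W_\varphi(n)=\Omega(n^{2/3})$ and $W_\varphi(n)=O(n^{k(k-1)/(k+1)})$. The upper bound is tight if, near some point of $U$, $\varphi$ is $C^2$ with nonzero gradient and the derivative of $\nabla\varphi/|\nabla\varphi|$ has rank $k-1$.*
2. *If $\varphi$ is not quasiconvex, then $W_\varphi(n)=\Omega(n)$. If $\varphi$ is also nondecreasing in each coordinate, then $W_\varphi(n)=O(n^{k-1})$.*

### 4.4 Binary classification

For $k=2$ and monotone $\varphi$, these bounds match. We now show that they also hold when a rule only has to be correct on actual datasets.

Consider datasets with $Pn$ positive and $Nn$ negative instances and any number of binary features. The value of a subtree is its pair (true positives, true negatives) divided by $n$, so $p=(P,N)$.

A *metric* is a tame continuous function $\varphi$ on $B$ that is strictly increasing in each coordinate on $\operatorname{int}B$ and prefers the perfect classifier to both constant ones:
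$$\varphi(P,N)>\lambda_0:=\max\{\varphi(P,0),\varphi(0,N)\}.$$
A single leaf attains $\lambda_0$, so only $\varphi^+=\max\{\varphi,\lambda_0\}$ matters. This function is regular.

Let $W^{d_0}_\varphi(n)$ be the least $w$ such that some rule keeping at most $w$ values makes Eq. (2) return an optimal value on every such dataset. The rule may use $n$, $d_0$, $\varphi$, the feature set, the branching decisions above the subproblem, and all instances that reach it. Its running time is unrestricted.

**Theorem 8.** *For every metric $\varphi$ and every fixed $d_0\ge2$,*
$$W^{d_0}_\varphi(n)=\begin{cases}r(\varphi^+)\ \text{ for all large }n&\text{if }r(\varphi^+)<\infty,\\ \Theta(n^{2/3})&\text{if }\varphi^+\text{ is quasiconvex and }r(\varphi^+)=\infty,\\ \Theta(n)&\text{if }\varphi^+\text{ is not quasiconvex.}\end{cases}$$

The same three classes appear if a solution set may be encoded arbitrarily. A *summary* of a nonempty $X\subseteq\Lambda_n\cap B$ is a bit string from which, given $n$ and $\varphi$, one can recover $\max_{v\in X}\varphi^+(v+y)$ for every $y\in\Lambda_n\cap B$ with $X+y\subseteq B$.

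**Proposition 9.** *In the three cases of Theorem 8, the optimal worst-case length of a summary is $\Theta(\log n)$, $\Theta(n^{2/3})$ and $\Theta(n)$ bits, respectively.*

### 4.5 Dynamic programming formulation

All upper bounds come from Eq. (2) with one of three rules.

- **R1** (finite rank): keep one maximizer of each $\langle u_i,\cdot\rangle$.
- **R2** (quasiconvex): keep the vertices of the convex hull.
- **R3** (nondecreasing): keep the coordinatewise Pareto front, as in [1, 3].

For a metric, use the rule for $\varphi^+$ below the root, and keep a $\varphi$-best candidate at the root.

Under R2 with $k=2$, combining two tables is a Minkowski sum of convex polygons. Merging their sorted edge lists takes $O(n^{2/3})$ operations. Under R3, the tables can have order $n$ entries, and the merge of [1, 3] enumerates all pairs.

### 4.6 Examples of optimization tasks

The following test detects infinite rank. If the rank is finite and term $i$ attains the maximum at $z\in U$, then $\varphi(x)\ge\varphi(z)$ whenever $\langle u_i,x-z\rangle\ge0$. A nonzero gradient at $z$ is then parallel to $u_i$. Hence infinitely many gradient directions on $U$ imply infinite rank.

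Below, $(x,y)$ is the value of a tree and $q=x+N-y$ is the scaled number of positive predictions.

| Metric | $\varphi(x,y)$ | Optimal table size |
|---|---|---|
| Weighted accuracy | $\alpha x+(1-\alpha)y$, with $0<\alpha<1$ | $1$ |
| F1-score | $2x/(P+q)$ | $\Theta(n^{2/3})$ |
| Fowlkes–Mallows | $x/\sqrt{Pq}$ | $\Theta(n^{2/3})$ |
| Matthews | $(Nx+Py-PN)/\sqrt{PNq(P+N-q)}$ | $\Theta(n^{2/3})$ |
| G-mean | $\sqrt{xy/(PN)}$ | $\Theta(n)$ |

**Nonlinear classification metrics.** Where a denominator vanishes, the function extends continuously by $0$. Strict monotonicity is immediate except for Matthews. There, with $a,b,c,d$ the true positives, false positives, false negatives and true negatives, $\partial_x\varphi$ has the sign of
$$2(b+d)(a+b)(c+d)-(ad-bc)(c+d-a-b).$$
This is positive because $(b+d)(a+b)(c+d)\ge ad(c+d)+bc(a+b)$. The case of $\partial_y\varphi$ is symmetric.

Each of the three middle metrics is an affine function divided by a nonnegative concave one, so $\{\varphi\le\lambda\}$ is convex for $\lambda\ge0$. Their level curves are lines of varying slope, arcs of parabolas and arcs of ellipses, respectively. Their ranks are therefore infinite.

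G-mean is $0$ at $(P,0)$ and $(0,N)$ and positive between them, so it is not quasiconvex. Since R3 does not depend on the metric, its tables reach size $\Theta(n)$ for the other four metrics too.

**Group fairness.** Count the correct predictions for each combination of class and group, so $k=4$. The signed demographic parity gap $\Delta$ is affine in these counts and vanishes at the center of $B$. Its gradient is orthogonal to that of accuracy. For $\alpha>0$, accuracy minus $\alpha|\Delta|$ is regular and has a strict maximum at the center along the direction $\nabla\Delta$. It is therefore not quasiconvex, and $W_\varphi(n)=\Omega(n)$.

### 4.7 Comparison to previous theory and methods

**Dynamic programming theory.** The conditions in [1, 5–8] start from a given order and ask whether pruning by it is correct. Theorems 6–8 optimize over all pruning rules, and their conditions depend only on the objective. The case $w=1$ of Theorem 6 is a relative of the classical linear representation of translation-invariant preferences [21].

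The exponents in Theorem 7(1) are those of extremal lattice polytopes [15, 16, 22]. A polytope with many vertices does not by itself give a lower bound, because each vertex must be the unique best choice for the fixed nonlinear objective in some context. Lemmas A.4 and A.5 establish this.

**Other approaches.** Our lower bounds concern tables computed independently of the rest of the tree, which is the meaning of separability. They do not apply to methods that pass global information into subproblems. Examples are branch and bound, and the optimization of F1-score through repeated cost-sensitive problems [23].

## 5 Conclusion

We characterized the decision tree tasks that DP can solve with $w$ solutions per subproblem. For regular objectives of additive counts, the least such $w$ is the rank. For binary classification metrics, the best possible table size has one of three growth rates, each attained by a simple rule.

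The results are worst-case bounds, and we have not measured the practical gain of hull pruning. For three or more counts, Theorem 7 does not determine the exponent of every objective. Hard constraints are covered by Proposition 2 and Theorem 4, but not by the geometric results.

## A Proofs

We prove the statements in the order of the main text, using three known facts.

- **(F1)** For $k\ge2$, a polytope with vertices in $\mathbb Z^k$ and volume $V>0$ has $O_k(V^{(k-1)/(k+1)})$ vertices [16].
- **(F2)** In the boundary of a convex body with nonempty interior, the points with a unique supporting hyperplane are dense [24, §2.2].
- **(F3)** In an o-minimal expansion of the real field, the following hold [19]. A definable set has finitely many connected components, and it is nowhere dense if its interior is empty. The finite members of a definable family have bounded size. A definable function on an open set is $C^2$ on a dense open definable subset.

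### A.1 Proof of Proposition 2 about the Principle of Optimality

Write $m=m_{s,f}$.

*Sufficient.* Let $m(x,y)$ be feasible, with $x\in X_1$ and $y\in X_2$. By condition 1 and finiteness, there are $x^*\in\operatorname{opt}(X_1,s_1)$ and $y^*\in\operatorname{opt}(X_2,s_2)$ with $x^*\succeq x$ and $y^*\succeq y$. Applying condition 2 to each argument in turn shows that $m(x^*,y^*)$ is feasible and $m(x^*,y^*)\succeq m(x,y)$.

So the merged set on the right of Eq. (1) is a subset of the one on the left, and it contains a feasible upper bound for each feasible element of the latter. The two sets therefore have the same maximal feasible elements.

*Necessary.* Let $m(x,y)$ be feasible. For $X_1=\{x\}$ and $X_2=\{y\}$, the left side of Eq. (1) is nonempty. So is the right side, which gives condition 1.

Now let $x'\succ x$ be feasible, and take $X_1=\{x,x'\}$. The left side contains a feasible value $\succeq m(x,y)$, and the right side is contained in $\{m(x',y)\}$. This gives condition 2 for the first argument. The second argument is symmetric. ∎

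### A.2 Proof of Theorem 4 about Conditions for $w$-Separability

Representation is transitive and is preserved by unions. It is also preserved by merging. Let $X_i'$ represent $X_i$ at the two children, let $\kappa$ be a context of the parent, and let $\kappa(m(x,y))$ be feasible, with $x\in X_1$ and $y\in X_2$. The map $\kappa(m(\cdot,y))$ is a context of the first child. So $x$ can be replaced by some $x'\in X_1'$, with a feasible result that is at least as good. The context $\kappa(m(x',\cdot))$ then allows $y$ to be replaced in the same way.

*Sufficient.* Suppose the rule always returns a representing subset. By induction on $d$, each table represents the values of all trees of its subproblem. The identity is a context of the root, so the rule is sound.

*Necessary.* Fix a set $X$ and a context $\kappa$. Supply $X$ as the leaf set at the end of the path of $\kappa$, the chosen single values at its siblings, and empty leaf sets elsewhere. The values of all trees form $\kappa(X)$, and the root table is contained in $\kappa(\rho_{s,d}(X))$. For a sound rule, this last set therefore covers $\kappa(X)$.

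Hence a task is $w$-separable exactly when every solution set has a representing subset of size at most $w$. This implies $w$-order preservation. Conversely, assume $w$-order preservation. While a set has more than $w$ elements, choose $w+1$ of them and delete one that is not needed to represent these $w+1$. By the union property and transitivity, what remains represents the original set. ∎

### A.3 Proof of Theorem 6 about the Rank

*Sufficient.* The contexts of a count task are translations $v\mapsto v+y$ that stay in $B$. For finite rank,
$$\max_{v\in X}\varphi(v+y)=\max_i h_i\Big(\langle u_i,y\rangle+\max_{v\in X}\langle u_i,v\rangle\Big).$$
So R1 is sound and $W_\varphi(n)\le r(\varphi)$.

*Necessary.* All our lower bounds use the following object. Let $K\subseteq U$ be compact. An *$(n,\varepsilon,K)$-witness* is a finite set $A\subseteq\Lambda_n$ of diameter at most $\varepsilon$, together with points $z_a\in K\cap\Lambda_n$ for $a\in A$, such that
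$$z_a+b-a\in B\quad\text{and}\quad\varphi(z_a+b-a)<\varphi(z_a)\qquad\text{for all distinct }a,b\in A.\tag{3}$$
Translating $A$ by a grid vector preserves this property.

**Lemma A.1.** *If $A$ is a witness, then $W_\varphi(n)\ge|A|$.*

*Proof.* Translate $A$ so that its bounding box is $[0,\beta]$, and put $y_a=z_a-a$. Since $A+y_a\subseteq B$, we have $0\le y_a\le p-\beta$. Take a task in which a feature splits the root into capacities $\beta$ and $p-\beta$. Translation by $y_a$ is a context of the first child, and in it $a$ is the unique best element of $A$. So no proper subset represents $A$, and Theorem 4 applies. ∎

Say that a unit vector $u$ *supports* $z\in U$ if $\langle u,y\rangle\le\langle u,z\rangle$ for all $y\in B$ with $\varphi(y)<\varphi(z)$.

**Lemma A.2.** *Let $\varphi$ be regular. If a finite set $\mathcal N$ contains a supporting vector for each point of a dense subset of $U$, then $r(\varphi)\le|\mathcal N|$.*

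*Proof.* On the range of $\langle u,\cdot\rangle$ over $B$, define
$$h_u(\xi)=\min\{\varphi(y):y\in B,\ \langle u,y\rangle\ge\xi\}.$$
This function is nondecreasing, and $\min\varphi\le h_u(\langle u,x\rangle)\le\varphi(x)$. It remains to find, for each $x\in B$ with $\varphi(x)>\min\varphi$, some $u\in\mathcal N$ with $h_u(\langle u,x\rangle)=\varphi(x)$.

Such an $x$ is a limit of points $z_j\in U$ supported by one and the same $u\in\mathcal N$. Let $y\in B$ satisfy $\varphi(y)<\varphi(x)$. On some neighborhood $Y$ of $y$ in $B$, we have $\varphi<\varphi(z_j)$ for all large $j$. Hence
$$\sup_Y\langle u,\cdot\rangle\le\langle u,z_j\rangle<\max_B\langle u,\cdot\rangle.$$
So $y$ does not maximize $\langle u,\cdot\rangle$ on $B$, and by convexity it is not a local maximizer either. Letting $j\to\infty$ gives $\langle u,y\rangle<\sup_Y\langle u,\cdot\rangle\le\langle u,x\rangle$. This holds for every such $y$, so $h_u(\langle u,x\rangle)=\varphi(x)$. ∎

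**Lemma A.3.** *Let $\varphi$ be regular and let $M\le r(\varphi)$ be a positive integer. There is a compact $K\subseteq U$ such that, for every $\varepsilon>0$ and all large $n$, an $(n,\varepsilon,K)$-witness of size $M$ exists.*

*Proof.* It suffices to satisfy Eq. (3) with real points, with all $z_a+b-a$ in $\operatorname{int}B$, with $A$ of arbitrarily small diameter, and with the $z_a\in U$ independent of that diameter. Indeed, let $K$ consist of small closed balls around the $z_a$, and round $A$ and the $z_a$ to $\Lambda_n$. The finitely many strict inequalities persist for large $n$.

*Case 1: $\varphi$ is quasiconvex.* For $\lambda>\min\varphi$, the set $S_\lambda=\{y\in\operatorname{int}B:\varphi(y)<\lambda\}$ is nonempty, open and convex. Call $z\in U$ *smooth* if it is a boundary point of $S_{\varphi(z)}$ with a unique supporting hyperplane. The outer unit normal of that hyperplane supports $z$.

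Smooth points are dense in $U$. By regularity, $\varphi$ takes two different values on any open ball in $U$. For $\lambda$ strictly between them, the ball meets $\partial S_\lambda$. We have $\varphi=\lambda$ on this intersection, and by (F2) it contains a smooth point.

By Lemma A.2, there are smooth points $z_1,\dots,z_M$ with distinct normals $u_1,\dots,u_M$. If $\langle u_i,v\rangle<0$, the ray from $z_i$ in direction $v$ meets $S_{\varphi(z_i)}$, since otherwise separating the two would give a second supporting hyperplane at $z_i$. By convexity, $z_i+\delta v\in S_{\varphi(z_i)}$ for all small $\delta>0$.

For $j\ne i$ we have $\langle u_i,u_j-u_i\rangle<0$. So $A=\{\delta u_1,\dots,\delta u_M\}$, with the points $z_i$, satisfies Eq. (3) for all small $\delta$.

*Case 2: $\varphi$ is not quasiconvex.* Write $\gamma_{x,y}(\theta)=(1-\theta)x+\theta y$. There are $\theta_0\in(0,1)$ and $\lambda>\min\varphi$ for which the open set
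$$\mathcal O=\{(x,y)\in(\operatorname{int}B)^2:\ \max\{\varphi(x),\varphi(y)\}<\lambda<\varphi(\gamma_{x,y}(\theta_0))\}$$
is nonempty. Call a pair in $\mathcal O$ *flat* if $\varphi\circ\gamma_{x,y}$ is constant, with value at least $\lambda$, on a subinterval of $[0,1]$ of positive length.

Every flat pair satisfies $\varphi(\gamma_{x,y}(\theta_1))=\varphi(\gamma_{x,y}(\theta_2))\ge\lambda$ for some rationals $\theta_1<\theta_2$ in $[0,1]$. For fixed $\theta_1,\theta_2$, this condition defines a closed subset of $\mathcal O$. The map $(x,y)\mapsto(\gamma_{x,y}(\theta_1),\gamma_{x,y}(\theta_2))$ is a linear bijection. So if that subset had an interior point, $\varphi$ would be constant on an open subset of $U$. By Baire's theorem, the set of flat pairs therefore has empty interior.

Choose a pair that is not flat. The set $E\subseteq(0,1)$ of maximizers of $\varphi\circ\gamma_{x,y}$ is closed and contains no interval. Fix $\theta^*\in E$. For $i\ne j$, the condition $\theta^*+\alpha_j-\alpha_i\in E$ defines a closed nowhere dense set of vectors $\alpha\in\mathbb R^M$. Choose an arbitrarily small $\alpha$ outside all these sets. Its coordinates are distinct because $\theta^*\in E$. Then $A=\{\alpha_i(y-x):i\le M\}$, with every $z_a=\gamma_{x,y}(\theta^*)$, satisfies Eq. (3). ∎

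Lemmas A.1 and A.3 give $\liminf_n W_\varphi(n)\ge r(\varphi)$. Together with $W_\varphi(n)\le r(\varphi)$, this proves Theorem 6. ∎

### A.4 Proof of Theorem 7 about Growth Rates

*Upper bounds.* If $\varphi$ is quasiconvex, its maximum on $\operatorname{conv}(X)+y$ is attained at a vertex, so R2 is sound. After scaling by $n$, a full-dimensional hull has volume $O(n^k)$. By (F1) it has $O(n^{k(k-1)/(k+1)})$ vertices. A hull of dimension $j<k$ projects injectively onto some $j$ coordinates. It therefore obeys the smaller bound for dimension $j$, or has at most two vertices if $j\le1$.

If $\varphi$ is nondecreasing, R3 is sound. It keeps at most one point for each choice of the first $k-1$ coordinates, which gives $O(n^{k-1})$ points.

For each lower bound we find a compact $K\subseteq U$ that admits witnesses of the required order for every $\varepsilon>0$, with constants depending on $\varepsilon$. Lemma A.1 then applies.

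*Lower bounds in part 1.* We need a lattice set in which each point is the strict maximizer of some linear function, with a quadratic margin.

**Lemma A.4.** *Let $j\ge2$ and let $J\subseteq\mathbb R^{j-1}$ be a cube. There is a constant $C$ such that, for all large $L$, there are a set $A\subseteq\mathbb Z^j$ and vectors $\theta_a\in J$ with $|A|\ge L^{j(j-1)/(j+1)}/C$, $\operatorname{diam}A\le CL$, and*
$$\langle(\theta_a,1),a-b\rangle\ge\frac{|a-b|^2}{CL}\qquad(a,b\in A).$$

*Proof.* Put $h=\eta L^{-(j-1)/(j+1)}$ for a small constant $\eta>0$. For large $L$ we have $h<1$ and $Lh\ge1$. Call $\theta\in J$ *bad* if $\langle\theta,v\rangle$ is within $3h$ of an integer for some $v\in\mathbb Z^{j-1}$ with $0<|v|<2\sqrt{Lh}$.

Enclose $J$ in a cube with integer corners. On that cube, $\langle\theta,v\rangle$ is uniformly distributed modulo $1$ for each integer vector $v\ne0$. So each $v$ accounts for measure $O(h)$, and the bad set has measure
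$$O\big(h(Lh)^{(j-1)/2}\big)=O\big(\eta^{(j+1)/2}\big).$$
Fix $\eta$ so that at most half of $J$ is bad. The set
$$Y=\{(L\theta,\ -L|\theta|^2/2-\xi):\ \theta\in J\text{ not bad},\ 0\le\xi\le h\}$$
then has volume $\Omega(L^{j-1}h)=\Omega(L^{j(j-1)/(j+1)})$. By averaging, some translate of $\mathbb Z^j$ has at least $\operatorname{vol}Y$ points in $Y$. Let $A$ be these points, and write $(\theta_a,\xi_a)$ for the parameters of $a\in A$.

For distinct $a,b\in A$, write $b-a=(v,\zeta)\in\mathbb Z^{j-1}\times\mathbb Z$. Since $h<1$, we have $v\neq0$. Substituting $\theta_b=\theta_a+v/L$ gives
$$D:=\langle(\theta_a,1),a-b\rangle=-\langle\theta_a,v\rangle-\zeta=\frac{|v|^2}{2L}+\xi_b-\xi_a.$$
If $|v|^2<4Lh$, then $|D|\le3h$, which would make $\theta_a$ bad. Hence $|v|^2\ge4Lh$, and so $D\ge|v|^2/(4L)$.

Finally, $1\le|v|\le L\operatorname{diam}J$, so the same identity gives $|\zeta|=O(|v|)$. Thus $|a-b|=O(|v|)$, which yields the margin and the diameter bound. Translate $A$ into $\mathbb Z^j$. ∎

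**Lemma A.5.** *Let $2\le j\le k$. Let $K_0\subseteq\operatorname{int}K$ be closed balls in $U$, with $\varphi$ of class $C^2$ near $K$ and $\partial_j\varphi\neq0$ on $K_0$. Suppose the image of $K_0$ under $(\partial_1\varphi,\dots,\partial_{j-1}\varphi)/\partial_j\varphi$ contains a cube $J$. Then for every $\varepsilon>0$ there are $(n,\varepsilon,K)$-witnesses of size $\Omega(n^{j(j-1)/(j+1)})$.*

*Proof.* Let $|\partial_j\varphi|\ge c_0>0$ on $K_0$, and let $H$ bound the norm of the Hessian on $K$. Apply Lemma A.4 with $L=\delta n$, for a small constant $\delta$. Divide the resulting set by $n$, negate it if $\partial_j\varphi<0$, and pad it with zero coordinates. This gives $A\subseteq\Lambda_n$ of diameter at most $C\delta$.

For $a\in A$, choose $z'_a\in K_0$ with image $\theta_a$, and let $z_a$ be a nearest grid point. For $b\in A\setminus\{a\}$ and $v=b-a$, Lemma A.4 gives
$$\langle\nabla\varphi(z'_a),v\rangle\le-\frac{c_0|v|^2}{C\delta}.$$
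Also $|z_a-z_a'|\le\sqrt k/n\le\sqrt k\,|v|$. For small $\delta$ and large $n$, both $z_a$ and $z_a+v$ lie in $K$. Taylor's theorem gives
$$\varphi(z_a+v)-\varphi(z_a)\le\Big(-\frac{c_0}{C\delta}+H\sqrt k+\frac H2\Big)|v|^2.$$
Choose $\delta\le\varepsilon/C$ small enough that the right side is negative. ∎

Now let $\varphi$ be as in part 1. By (F3), $\varphi$ is $C^2$ on a dense open definable subset of $U$. By regularity, its gradient vanishes on no nonempty open part of that set. So $\varphi$ is $C^2$ with nonzero gradient on a dense open definable $G\subseteq U$.

The vector $\nabla\varphi(z)/|\nabla\varphi(z)|$ supports $z\in G$: if $\varphi(y)<\varphi(z)$, then $\varphi\le\varphi(z)$ on the segment from $z$ to $y$, so $\langle\nabla\varphi(z),y-z\rangle\le0$. If this vector were constant on each of the finitely many components of $G$, Lemma A.2 would make the rank finite. So it fails to be locally constant at some point of $G$.

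Take a small closed ball $K_0$ around that point. After renumbering the coordinates, $\partial_2\varphi\ne0$ on $K_0$ and $\partial_1\varphi/\partial_2\varphi$ is not constant on $K_0$. The image of this ratio contains an interval, and Lemma A.5 with $j=2$ gives $\Omega(n^{2/3})$.

Under the additional hypothesis of part 1, the map in Lemma A.5 with $j=k$ is, after renumbering, a submersion at some point. Its image then contains a cube, and the lemma matches the upper bound.

*Lower bound in part 2.* Take $\mathcal O$ and $\lambda$ from Case 2 of Lemma A.3. The flat pairs form a definable set with empty interior, so they are nowhere dense by (F3). Choose an open set of non-flat pairs. Within it, choose $(x,y)$ with $y-x=v/\ell$, where $v\in\mathbb Z^k$ and $\ell$ is a positive integer.

Let $x_n$ be a grid point nearest to $x$. Put $M=\lfloor n/\ell\rfloor$ and $z_i=x_n+iv/n$ for $0\le i\le M$. The pair $(z_0,z_M)$ tends to $(x,y)$. So for large $n$ it is not flat, and $\max_i\varphi(z_i)>\lambda$.

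The points of the segment $[z_0,z_M]$ at which $\varphi$ equals this maximum form a definable set containing no interval. By (F3), their number is bounded by a constant $C$ independent of $n$. Hence the set $E$ of maximizing indices has at most $C$ elements.

Since $\varphi<\lambda$ near $x$ and $y$, there is a constant $\eta>0$ such that $E\subseteq[\eta M,(1-\eta)M]$ for large $n$. We may take $\eta\le\varepsilon/|y-x|$. Fix $i^*\in E$. Greedily choose a set $I$ of integers in $[0,\eta M]$ with no nonzero difference in $E-i^*$. Each choice removes at most $2C$ integers, so $|I|\ge\eta M/(2C)=\Omega(n)$.

Put $A=\{iv/n:i\in I\}$, and associate the point $z_{i^*}$ with every element. For distinct $i,i'\in I$, the index $i^*+i'-i$ lies in $[0,M]\setminus E$, which is Eq. (3). For $K$, take the points with $\varphi\ge\lambda$ in a small closed neighborhood of the segment $[x,y]$. ∎

### A.5 Proof of Theorem 8 about Binary Classification

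*Upper bounds.* Use the appropriate rule for $\varphi^+$ below the root. It depends only on the candidate set, so the same rule serves all datasets. By A.2, the root candidates contain a $\varphi^+$-optimal value. They also contain both constant classifiers, so their best $\varphi$-value equals their best $\varphi^+$-value and is optimal. The table sizes follow from A.3 and A.4 with $k=2$.

The lower bounds take four steps.

*Step 1: choosing the witnesses.* Flipping all labels turns a tree of value $z$ into one of value $p-z$. We need witnesses at points where flipping does not help. Put
$$\lambda^*=\max_{z\in B}\min\{\varphi(z),\varphi(p-z)\},\qquad\lambda_1=\max\{\lambda_0,\lambda^*\},\qquad\psi=\max\{\varphi,\lambda_1\}.$$
We claim that either $\psi=\varphi^+$, or neither function is quasiconvex.

Suppose $\lambda^*>\lambda_0$, and let $z$ attain $\lambda^*$. By continuity $\varphi$ is nondecreasing on $B$, so a point with a zero coordinate has value at most $\lambda_0$. Hence neither $z$ nor $p-z$ has a zero coordinate, and $z\in\operatorname{int}B$. Replacing $z$ by $p-z$ if necessary, assume $z_1/P+z_2/N\le1$.

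For small $\eta>0$, both $(P,\eta)$ and $(\eta,N)$ have $\varphi$-value below $\lambda^*$. The segment between them contains a point $(z_1,z_2')$ with $z_2'>z_2$, whose value exceeds $\varphi(z)\ge\lambda^*$. This proves the claim.

Thus $\psi$ is regular and tame, has the same rank as $\varphi^+$, and falls in the same case of the theorem. By Lemma A.3 and Section A.4, there is a compact $K\subseteq\{z\in\operatorname{int}B:\varphi(z)>\lambda_1\}$ with $(n,\varepsilon,K)$-witnesses for $\psi$ of the required size, for every $\varepsilon$.

These witnesses satisfy Eq. (3) for $\varphi$ too, because $\varphi\le\psi$ with equality on $K$. Moreover, for all $z\in K$,
$$\max\{\varphi(P,0),\varphi(0,N),\varphi(p-z)\}\le\lambda_1<\min_K\varphi.\tag{4}$$

*Step 2: a rigid tree.* Let $\tau$ be the complete tree of depth $d_0$ with a different feature at each branching node, in which each lowest branching node predicts the value of its feature. It computes a function $\chi$ of $2^{d_0}-1$ variables, which takes each label on $Q=2^{2^{d_0}-2}$ inputs.

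No other tree of depth at most $d_0$ computes $\chi$. Since $\chi$ depends on all its variables, such a tree is complete and tests each variable exactly once. Suppose its root tests a variable from one of the two main subtrees of $\tau$. Both restrictions of $\chi$ then still depend on the variables of the other main subtree, so these would be tested twice. Hence the roots agree, and the claim follows by induction on the depth.

*Step 3: the datasets.* Fix a small $\mu>0$ depending on $K$, and then a small $\varepsilon>0$ depending on $\mu$, as specified in Step 4. Take a witness $A$ and translate it into $[0,e]^2$, where $e\le\varepsilon$ and $en$ is an integer. Put $\mu_n=\lfloor\mu n\rfloor/n$ and $\mathbf 1=(1,1)$. For large $n$ we have $\mu_n\ge\mu/2$.

Choose a lowest branching node $\nu$ of $\tau$, and replace its feature by copies $f_b$, one for each $b\in A$. Let $\tau_b$ be $\tau$ with $f_b$ at $\nu$. An input of $\chi$ defines a feature vector in which all copies agree. Since $d_0\ge2$, there are inputs $x^+$ and $x^-$ that do not reach $\nu$, with $\chi(x^+)=1$ and $\chi(x^-)=0$.

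For each $a\in A$, the dataset $\mathcal D^a$ has three parts.

- *Anchors.* Every input $x$ occurs $\mu_nn$ times, with class $\chi(x)$.
- *Probes.* There are $en$ positive and $en$ negative instances that follow the path to $\nu$. For each $b\in A$, feature $f_b$ is $1$ on exactly $b_1n$ of the positives and $0$ on exactly $b_2n$ of the negatives. All remaining features are $0$.
- *Fillers.* The remaining instances have scaled class totals $p'=p-(Q\mu_n+e)\mathbf 1$. Put $y=z_a-a-Q\mu_n\mathbf 1$. Give $y_1n$ of the positives the vector $x^+$ and the other positives $x^-$. Give $y_2n$ of the negatives the vector $x^-$ and the other negatives $x^+$.

Because $K$ is a compact subset of $\operatorname{int}B$, we have $0\le y\le p'$ for small $\mu$ and $\varepsilon$. Only the fillers depend on $a$. On $\mathcal D^a$, the tree $\tau_b$ has value
$$y+Q\mu_n\mathbf 1+b=z_a+b-a.$$

*Step 4: $\tau_a$ is the unique optimal tree on $\mathcal D^a$.* Every tree of depth at most $d_0$ falls into one of three cases.

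1. *It disagrees with $\chi$ on $x^+$ or $x^-$.* The fillers then contribute $(p_1',0)$, $(0,p_2')$ or $p'-y$. So in each coordinate, the value of the tree is within $2(Q\mu+\varepsilon)$ of $(P,0)$, $(0,N)$ or $p-z_a$. By Eq. (4) and uniform continuity, its score is below $\varphi(z_a)$ if $\mu$ and $\varepsilon$ are small.

2. *It agrees on $x^+$ and $x^-$, but misclassifies an anchor.* Its value is then coordinatewise at most $z_a+\varepsilon\mathbf 1-\frac\mu2\mathbf e_i$ for a standard basis vector $\mathbf e_i$. By strict monotonicity and compactness, $\varphi(z)-\varphi(z-\frac\mu2\mathbf e_i)$ has a positive minimum over $z\in K$. So the score is below $\varphi(z_a)$ if $\varepsilon$ is small in terms of $\mu$.

3. *It classifies all anchors correctly.* After identifying the copies $f_b$, it computes $\chi$. By Step 2 it is some $\tau_b$. By Eq. (3), its score is below $\varphi(z_a)$ unless $b=a$.

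By induction on Eq. (2), every table entry is the value of a tree whose subtrees all have their values in the corresponding tables. A rule that is correct on $\mathcal D^a$ must therefore keep, in the table of $\nu$, the value of the subtree of $\tau_a$ at $\nu$. This value is $a$ plus an anchor contribution that does not depend on $a$.

No filler reaches $\nu$. So the state at $\nu$, and hence its table, is the same for all datasets $\mathcal D^a$. That table has at least $|A|$ entries. ∎

### A.6 Proof of Proposition 9 about Summaries

*Lower bounds.* The function $\varphi^+$ takes $\Omega(n)$ values on the grid, so singletons already need $\Omega(\log n)$ bits.

Next, take a witness $A$ for $\varphi^+$, with the translations $y_a$ from Lemma A.1. For a nonempty $X\subseteq A$, the answer for $y_a$ equals $\varphi^+(z_a)$ exactly when $a\in X$. So all $2^{|A|}-1$ such sets need different summaries, which requires $\Omega(|A|)$ bits. Section A.4 provides witnesses of the required sizes.

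*Upper bounds.* Encode the table kept by the appropriate rule. For R1 this takes $O(\log n)$ bits. A Pareto front is determined by its set of first coordinates and its set of second coordinates, which takes $O(n)$ bits.

For R2 we use the standard count of convex lattice polygons (compare [25]). After scaling by $n$, the polygon is determined by its lexicographically first vertex and its set of counterclockwise edge vectors. These are distinct integer vectors of total $\ell_1$-norm at most $\ell=2(P+N)n$. For $0<\sigma\le1$, the number of such sets is at most
$$e^{\sigma\ell}\prod_{v\in\mathbb Z^2\setminus\{0\}}\big(1+e^{-\sigma\|v\|_1}\big)\le\exp\big(\sigma\ell+O(\sigma^{-2})\big).$$
Taking $\sigma=n^{-1/3}$ gives $O(n^{2/3})$ bits. ∎
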